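# Cooperative Secure Matrix Multiplication via Polynomial Division: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits the task of computing a matrix product over $\mathbb F_q$ on $N$ honest-but-curious servers, any $X$ of which may pool their shares. Li, Makkonen, Hollanti and Gnilke showed that the download cost drops when the colluding groups also cooperate. If the inner dimension is split into $p$ equal parts and the field is large enough, then any $R_c=2p+2X-1$ servers suffice, and the user downloads only $\lceil R_c/X\rceil$ matrices of the size of the product. We give a short, self-contained proof of this theorem, in the same model, for all $q\ge N\ge R_c$.

The simplification lies in the security argument. Earlier proofs show that certain submatrices of a generator matrix are nonsingular. We instead divide by the polynomial that vanishes at the colluders' points, and the remainder is a one-time pad. No rank, dual distance or MDS property is needed. Decoding is the usual MatDot interpolation.

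## I. Introduction

A user who must multiply two large matrices can spread the work over several servers. Secure distributed matrix multiplication (SDMM), introduced by Chang and Tandon [2], asks that small coalitions of servers learn nothing about the matrices in the process. In the cooperative variant of Li *et al.* [1], the servers may combine their results before replying. A scheme is then judged by four quantities.

- The upload cost: the number of symbols that the user sends.
- The download cost: the number of symbols that the user receives.
- The cooperation cost: the number of symbols exchanged between servers.
- The recovery threshold $R_c$: how many servers must finish, whichever they are.

The main result of [1], Theorem 1 there, is an explicit information-theoretically secure scheme together with its values of these quantities. We give a simpler proof of it.

### A. Related Work

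The scheme in [1] builds on the MatDot codes of Dutta *et al.* [3], in which the product appears as one coefficient of a product of polynomials. A secure version is due to Aliasgari *et al.* [4]. Security is derived in [1] from a general proposition on coded storage. That proposition passes from the dual distance of the masking code to the independence of its columns, and then to the uniformity of the masks.

Makkonen and Hollanti [5] simplified such proofs by showing that a linear scheme is secure whenever its masking codes are maximum distance separable (MDS). Their treatment of secure MatDot codes, followed by the grouping step of [1], is the simplest earlier proof of the full theorem that we know. López *et al.* [6] store the data in values of the polynomials instead of coefficients, which requires $q\ge N+p$. Makkonen [7] reaches $q\ge N$ with masks in the low-degree coefficients. He uses the MDS criterion for security and a dual codeword for decoding. In the recent framework of D'Oliveira *et al.* [8], which concerns the outer product partition, privacy is again a rank condition.

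### B. Motivation and Contributions

Nonsingularity shows that the shares of a coalition are uniform. Security needs less: it is enough that they are a function of something uniform and independent of the inputs. When the masks occupy the low-degree coefficients, division with remainder produces such an object directly. Our contributions are as follows.

- We prove [1, Theorem 1] for $q\ge N\ge 2p+2X-1$, with $p$ dividing the inner dimension. The only algebraic tools are division with remainder and Lagrange's formula.
- We add two complements that the proof does not use. For our encoding, the products of $R_c-1$ servers do not always determine the result. Also, the same costs are attainable over any $\mathbb F_q$ if the servers compute in an extension of size $q^e\ge N$ and $pe$ divides the inner dimension.

The construction is assembled from known parts. Reversing the blocks of one factor comes from [3], and adding weighted answers within groups comes from [1]. Low-degree masks appear in [7] and, for a single secret, in the form of Shamir's scheme [9] given in [1, Example 1]. Regarding shares as remainders is the idea behind Chinese remainder secret sharing [10], [11]. What we contribute is the use of that viewpoint to remove the coding theory from this proof. The encryption-based schemes of [1] are not considered.

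### C. Organization

Section II fixes the model. Section III contains an example, the proof, and a comparison with earlier proofs. Section IV gives the two complements, and Section V concludes.

## II. Preliminaries and Problem Setting

We write $[0,n)=\{0,\dots,n-1\}$. A matrix polynomial is a polynomial in a scalar variable $x$ whose coefficients are matrices of a fixed size.

### A. Problem Setting

We use the model of [1]. The inputs $A\in\mathbb F_q^{t\times s}$ and $B\in\mathbb F_q^{s\times r}$ have an arbitrary joint distribution. A scheme has three phases.

- *Upload phase:* Server $i\in[0,N)$ receives shares $\tilde A_i$ and $\tilde B_i$.
- *Computation and cooperative phase:* Each server multiplies its shares. The first $R_c$ servers to finish form groups of size at most $X$, and the members of each group report to a representative.
- *Decoding phase:* Each representative sends one message to the user.

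The scheme is *correct* if these last messages determine $AB$, whichever $R_c$ servers finish first. It is *$X$-secure* if

$$I\big(\{\tilde A_i,\tilde B_i\}_{i\in\mathcal X};\,A,B\big)=0\qquad\text{for all }\mathcal X\subseteq[0,N)\text{ with }|\mathcal X|=X .$$

Costs are counted in symbols of $\mathbb F_q$. The evaluation points, the set of finishing servers and its grouping are treated as fixed public data, and are not charged.

### B. Collusion and Cooperation

As in [1, Section III], the cooperating groups are also the colluding sets. Everything a group sees is computed from the shares of its at most $X$ members, so $X$-security covers the cooperative phase too. Neither [1] nor this paper claims security when different groups pool their cooperation messages. Indeed, correctness forces the representatives to know $AB$ jointly.

### C. Division and Interpolation

Let $P\in\mathbb F_q[x]$ be monic. Dividing entry by entry, we can write a matrix polynomial uniquely as $f=PQ+(f\bmod P)$ with $\deg(f\bmod P)<\deg P$. In particular, $f$ and $f\bmod P$ agree at every root of $P$.

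Let $a_i$, $i\in\mathcal I$, be distinct elements of $\mathbb F_q$, and let $h$ be a matrix polynomial of degree less than $|\mathcal I|$. Then

$$h(x)=\sum_{i\in\mathcal I}h(a_i)\,\ell_i(x),\qquad \ell_i(x)=\prod_{j\in\mathcal I\setminus\{i\}}\frac{x-a_j}{a_i-a_j}, \tag{1}$$

because each entry of the difference of the two sides has degree less than $|\mathcal I|$ and at least $|\mathcal I|$ roots.

## III. Information-Theoretically Secure Cooperation

### A. A Motivating Example

Let $p=X=2$, so that $AB=A_0B_0+A_1B_1$, and let $q=N=7$. With independent uniform matrices $Z_0,Z_1,S_0,S_1$, the user forms

$$f=Z_0+Z_1x+A_0x^2+A_1x^3,\qquad g=S_0+S_1x+B_1x^2+B_0x^3,$$

and sends $f(i)$ and $g(i)$ to server $i\in\mathbb F_7$.

Suppose that servers $1$ and $6$ collude. Both points satisfy $x^2=1$, so these servers only see values of

$$(Z_0+A_0)+(Z_1+A_1)x\qquad\text{and}\qquad(S_0+B_1)+(S_1+B_0)x .$$

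Every coefficient carries its own pad, so they learn nothing.

The product $fg$ has degree at most $6$, and its coefficient of $x^5$ is $AB$. By (1), $AB$ is a weighted sum of the seven products $f(i)g(i)$. Three pairs and one single server deliver this sum with download cost $4tr$ and cooperation cost $3tr$.

### B. A Cooperative SDMM Scheme

The following is [1, Theorem 1]. We spell out the conditions on $s$, $q$ and $N$. They are implicit in [1], where the construction uses $p$ equal blocks, $N$ distinct field elements and $R_c$ responding servers.

**Theorem 1.** *Let $p,X\ge1$, $p\mid s$, $R_c=2p+2X-1$ and $q\ge N\ge R_c$. Suppose that any $X$ servers may collude and cooperate, as in Section II. Then there is an explicit, correct and $X$-secure scheme for computing $AB$ with recovery threshold $R_c$, upload cost $N\left(\frac{ts}{p}+\frac{sr}{p}\right)$, download cost $tr\left\lceil\frac{R_c}{X}\right\rceil$ and cooperation cost $tr\left(R_c-\left\lceil\frac{R_c}{X}\right\rceil\right)$.*

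*Proof.* Split $A$ into $p$ equal column blocks $A_j$ and $B$ into $p$ equal row blocks $B_j$, so that $AB=\sum_jA_jB_j$. Put

$$u=\sum_{j=0}^{p-1}A_jx^{X+j},\qquad v=\sum_{j=0}^{p-1}B_jx^{X+p-1-j},\qquad f=u+z,\qquad g=v+w,$$

where $z$ and $w$ are uniformly random matrix polynomials of degree less than $X$, independent of each other and of $(A,B)$. Fix distinct $a_0,\dots,a_{N-1}\in\mathbb F_q$. Server $i$ receives $f(a_i)$ and $g(a_i)$, which gives the stated upload cost.

*Security.* For a set $\mathcal X$ of $X$ servers, let $P=\prod_{i\in\mathcal X}(x-a_i)$. Their shares are values of the two polynomials

$$f\bmod P=(u\bmod P)+z,\qquad g\bmod P=(v\bmod P)+w. \tag{2}$$

For every fixed $(A,B)$, this pair is a translate of $(z,w)$ within the pairs of degree less than $X$, so it is uniform. Hence the pair is independent of $(A,B)$, and so are the shares.

*Recovery.* Let $d=p+2X-1$. The polynomial $fg-uv=zg+uw$ has degree at most $(X-1)+(p+X-1)<d$, while $uv=\sum_{j,k}A_jB_kx^{d+j-k}$. So the coefficient of $x^d$ in $fg$ is $AB$. Since $\deg fg<R_c$, formula (1) gives, for any set $\mathcal I$ of $R_c$ servers,

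$$AB=\sum_{i\in\mathcal I}\lambda_i\,f(a_i)g(a_i), \tag{3}$$

where $\lambda_i$ is the coefficient of $x^d$ in $\ell_i$.

*Cooperation.* Divide $\mathcal I$ into $\lceil R_c/X\rceil$ groups, all of size $X$ except possibly a smaller last one. Each server computes its own term of (3). The $R_c-\lceil R_c/X\rceil$ non-representatives send their terms to their representatives. Each representative sends the sum for its group to the user, who adds these sums and obtains $AB$. Every message is a $t\times r$ matrix, which gives the other two costs. ∎

**Remark 1.** The security step is not a rank argument in disguise. It never uses that the $a_i$ are distinct. It therefore remains valid for repeated points, where the matrix of mask coefficients is singular and the shares are not uniform. Distinctness is needed only in (3).

**Remark 2.** Up to relabelling, $x^{p+X-1}f(1/x)$ and $x^{p+X-1}g(1/x)$ are the polynomials of [1]. In that order the masks are altered by reduction modulo $P$, so (2) is no longer available. The point $0$ must also be excluded there, as is done in [5, Example 1], since its share would be $A_0$. Here every point is allowed.

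### C. Comparison

Table I lists what each proof relies on. The schemes in [5] and [7] are non-cooperative, and yield Theorem 1 once the grouping step is added.

**Table I.** Ingredients of the proofs.

| Proof | Security | Recovery | Field size |
|---|---|---|---|
| Li *et al.* [1] | Coded storage proposition; dual distance of the masking code | Expansion of $fg$; interpolation | $q\ge N+1$ (Remark 2) |
| Makkonen–Hollanti [5] | Criterion for linear schemes; MDS property of the masking codes | Degree bound; interpolation | $q\ge N+1$ |
| Makkonen [7] | As in [5] | Dual codeword; invertibility of a $p\times p$ matrix; precoding; interpolation | $q\ge N$ |
| This paper | Identity (2) | Degree bound; interpolation | $q\ge N$ |

Our recovery step is no simpler than that of [5], and our cooperation step is that of [1]. The gain is in security. The earlier proofs identify the masking code, establish that any $X$ of its columns are independent, and deduce that the transformed masks are uniform. Only then do they apply the one-time pad. In (2) the masks appear untransformed, so those three steps disappear.

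## IV. Sharpness and Small Fields

### A. The Threshold of the Encoding

As in [1], the proof above shows that any $R_c$ servers suffice. For this encoding the number cannot be lowered, even by a nonlinear decoder.

**Proposition 1.** *In the scheme of Theorem 1, with unrestricted inputs, there are $R_c-1$ servers whose products $f(a_i)g(a_i)$ do not determine $AB$.*

*Proof.* Fix a set $\mathcal I$ of size $R_c$. By (3), some $\lambda_m$ is nonzero. The polynomial $\ell_m$ is a product of $2(p+X-1)$ linear factors, so $\ell_m=\varphi\psi$ with $\deg\varphi=\deg\psi=p+X-1$. Choose $E\in\mathbb F_q^{t\times s/p}$ and $F\in\mathbb F_q^{s/p\times r}$ with $EF\ne0$.

Every pair of matrix polynomials of these sizes and of degree at most $p+X-1$ arises from some inputs and masks. For $(f,g)=(\varphi E,\psi F)$, the products vanish on $\mathcal I\setminus\{m\}$, and $AB=\lambda_mEF\neq0$ by (3). For $(f,g)=(0,0)$, the same products vanish and $AB=0$. ∎

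### B. Cooperation over Small Fields

Machado *et al.* [12] used field traces to shorten the answers in SDMM. Combining that idea with the standard expression of an inner product as a trace exchanges the condition $q\ge N$ for a divisibility condition. We use the fact that the trace $\operatorname{Tr}:\mathbb F_{q^e}\to\mathbb F_q$ is $\mathbb F_q$-linear, and that $\mathbb F_{q^e}$ has bases $(\beta_k)$ and $(\gamma_k)$ over $\mathbb F_q$ with $\operatorname{Tr}(\beta_k\gamma_l)=\delta_{kl}$ [13, Ch. 2].

**Corollary 1.** *Let $p,X,e\ge1$ satisfy $q^e\ge N\ge R_c=2p+2X-1$ and $pe\mid s$. If the servers compute in $\mathbb F_{q^e}$, then there is an $X$-secure cooperative scheme for matrices over $\mathbb F_q$ in which any $R_c$ servers suffice. Its three costs, counted in symbols of $\mathbb F_q$, are those of Theorem 1.*

*Proof.* Split $A$ into $e$ equal column blocks $A^{(k)}$ and $B$ into $e$ equal row blocks $B^{(k)}$. Put $A'=\sum_k\beta_kA^{(k)}$ and $B'=\sum_k\gamma_kB^{(k)}$. With the trace taken entrywise,

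$$\operatorname{Tr}(A'B')=\sum_kA^{(k)}B^{(k)}=AB .$$

Encode $A'$ and $B'$ as in Theorem 1 over $\mathbb F_{q^e}$. Security follows from (2). Each server receives $(ts+sr)/(pe)$ symbols of $\mathbb F_{q^e}$, that is, $(ts+sr)/p$ symbols of $\mathbb F_q$. Taking traces in (3) gives

$$AB=\sum_{i\in\mathcal I}\operatorname{Tr}\big(\lambda_if(a_i)g(a_i)\big).$$

Each term is a $t\times r$ matrix over $\mathbb F_q$ that a single server can compute, so the cooperation step applies unchanged. ∎

## V. Conclusions and Future Work

We reproved the cooperative SDMM theorem of [1], in its original model, for $p\mid s$ and $q\ge N\ge 2p+2X-1$. Masks of degree less than $X$ are unchanged by division by a polynomial of degree $X$, and this observation replaces the coding-theoretic security analysis. The argument relies on the masks filling the $X$ lowest degrees. We do not know an equally direct argument for schemes whose mask exponents have gaps.
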